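# Sharp Sample Complexity of Entropy-Regularized Constrained MDPs under Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study entropy-regularized constrained Markov decision processes (CMDPs) with large state spaces. The learner sees $T$ independent transitions, which need only cover the optimal policy, with density ratio at most $C$. Its hypothesis class need only contain the optimal primal-dual solution. For regularization weight $\tau$, we determine the minimax error in terms of $y=C/(\tau^2T)$, up to logarithmic factors and powers of the horizon. Without constraints it is $y$. With constraints it is $y^{1/2}$ if the class also contains the utility Q-functions of the optimal policy, and $y^{1/4}$ otherwise. With the best choice of $\tau$, the unregularized problem has sample complexity $\widetilde\Theta(\varepsilon^{-3})$, $\widetilde\Theta(\varepsilon^{-4})$ and $\widetilde\Theta(\varepsilon^{-6})$, respectively. With $\tau=0$, no sample size independent of the number of states suffices. For linear classes, a stochastic dual gradient method attains the optimal rate $(\tau^2T)^{-1/4}$.

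## 1 INTRODUCTION

In a constrained Markov decision process (CMDP), an agent maximizes its expected reward while keeping several expected utilities above given thresholds (Altman, 1999). Many algorithms for this problem combine Lagrange multipliers with entropy regularization.

Ying et al. (2022) analyzed this combination with exact gradients. They showed that regularization makes the dual function smooth, and that a dual error $\varepsilon$ yields a primal error $\mathcal O(\sqrt\varepsilon)$. From these facts they derived an $\widetilde{\mathcal O}(1/T)$ convergence rate. They closed by asking whether similar gains are available to sample-based policy gradient methods.

We study the statistical question behind theirs: what can any method gain from regularization when it must learn from sampled transitions? In small state spaces, a CMDP can be learned without regularization at the rate of an unconstrained MDP (Vaswani et al., 2022). Large state spaces require function approximation. Most guarantees there assume that the function class is closed under Bellman backups, or that it represents the value of every candidate policy. We assume only *realizability*, meaning that the class contains the solution we are looking for.

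### 1.1 Contributions

The table lists the minimax rates, where the error is the larger of the optimality gap and the constraint violation. It omits logarithmic factors, including the logarithm of the class size, and powers of the horizon and of the multiplier bound.

| Setting | Error in the regularized problem | Samples for the unregularized problem, best $\tau$ |
|---|---|---|
| No constraints | $C/(\tau^2T)$ | $C\varepsilon^{-3}$ |
| Constraints, with utility critics | $(C/(\tau^2T))^{1/2}$ | $C\varepsilon^{-4}$ |
| Constraints, Lagrangian critic only | $(C/(\tau^2T))^{1/4}$ | $C\varepsilon^{-6}$ |

- One algorithm attains all three rates (Theorem 5.1). To our knowledge, the first row is the first $1/T$ rate for offline policy optimization in stochastic MDPs that uses only realizability and coverage of one policy.
- With utility critics, the $1/T$ rate extends to the Lagrangian gap of every CMDP whose dual function has positive curvature at the optimum.
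- We prove matching lower bounds with two actions and at most one constraint (Theorem 6.1). In this model, constraints are polynomially harder than their absence, and the square root in the dual-to-primal conversion is unavoidable.
- Without regularization, realizability does not permit learning at all.
- For linear classes, one pass of stochastic gradient descent-ascent attains the third rate in $\tau$ and $T$ (Theorem 7.1).

### 1.2 Related Work

**CMDPs.** With exact gradients, Gladin et al. (2023) improved the rate of Ying et al. (2022) to a linear one, and Lu et al. (2026) studied last-iterate convergence. Tabular sample complexity has been analyzed with a simulator (Vaswani et al., 2022), offline (Chen et al., 2022) and online (C. Liu et al., 2026). The offline guarantees with function approximation of Le et al. (2019) and Hong et al. (2024) impose representation conditions on all candidate policies. Practical methods use either one critic for the Lagrangian (Tessler et al., 2019) or separate critics for the constraints (Stooke et al., 2020). Our results separate the corresponding assumptions.

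**Offline RL under realizability.** The closest work is Zhan et al. (2022), which introduced realizability of a regularized primal-dual pair for unconstrained MDPs. With a strongly convex penalty on the density ratio, it obtains error $T^{-1/4}$ at fixed regularization and sample complexity $\varepsilon^{-6}$ overall. Uehara et al. (2023) obtained $T^{-1/4}$ for entropy regularization under a related assumption. H. Liu et al. (2026) improved this to $T^{-1/2}$ through a second-order performance difference bound. The $\varepsilon^{-2}$ guarantees of Chen and Jiang (2022), Ozdaglar et al. (2023) and Rashidinejad et al. (2023) require an action gap or further representation conditions. Regularization is known to give $1/T$ rates in tabular MDPs (Tiapkin et al., 2023) and in contextual bandits (Zhao et al., 2025).

**Techniques.** Our moment equations are those of Uehara et al. (2020), with normalized test functions as in Zanette and Wainwright (2022). Building tests from pairs of hypotheses is a classical idea in density estimation (Devroye and Lugosi, 2001), used in RL by Xie and Jiang (2021). Our upper bound chooses these tests so that the noise in each equation shrinks with the error it controls. Our lower bounds use the hidden-subset device of Foster et al. (2022).

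### 1.3 Notations

For a measure $p$ and a function $\phi$ on a finite set, let $p(\phi)=\sum_zp(z)\phi(z)$. We write $(Pv)(s,a)=\sum_{s'}P(s'|s,a)v(s')$ and $(\pi\phi)(s)=\sum_a\pi(a|s)\phi(s,a)$. Functions of a state are also viewed as functions of a state-action pair. For policies $\pi,\pi'$, the divergence $\mathrm{KL}(\pi\|\pi')$ and the distance $\|\pi-\pi'\|_1$ are functions of the state. The triangular discrimination between nonnegative measures is
$$\Delta(p,p')=\sum_z\frac{(p(z)-p'(z))^2}{p(z)+p'(z)},$$
with $0/0=0$. The symbol $\lesssim$ hides absolute constants only.

## 2 PROBLEM FORMULATION

**Constrained MDP With Entropy Regularization.** The state space $\mathcal S$ is finite but arbitrarily large, and the finite action space has $|\mathcal A|\ge2$. Let $P$ be the transition kernel, $\rho$ the initial distribution, $\gamma$ the discount factor, and $H=1/(1-\gamma)$. The mean reward is $r(s,a)\in[0,1]$, the mean utilities are $\mathbf g(s,a)\in[0,1]^n$, and the thresholds are $\mathbf b\in[0,H]^n$. We allow $n=0$, and put $\bar{\mathbf b}=\mathbf b/H$.

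A policy $\pi$ has occupancy measure $d^\pi(s,a)=(1-\gamma)\sum_t\gamma^t\Pr(s_t=s,a_t=a)$. The problem is
$$V_\tau^\star=\max_\pi\ V_\tau^\pi:=H\,d^\pi(r-\tau\log\pi)\quad\text{s.t.}\quad U^\pi:=H\,d^\pi(\mathbf g)\ge\mathbf b .$$
We measure a policy by
$$\mathrm{Err}_\tau(\pi)=\max\{0,\ V_\tau^\star-V^\pi_\tau,\ b_1-U_1^\pi,\dots,b_n-U_n^\pi\}.$$
Since the entropy at each state lies in $[0,\log|\mathcal A|]$,
$$|\mathrm{Err}_\tau(\pi)-\mathrm{Err}_0(\pi)|\le\tau H\log|\mathcal A|.\tag{1}$$

**Soft-max Parameterization.** For $\tau>0$, a function $f$ on $\mathcal S\times\mathcal A$ defines
$$V_f(s)=\tau\log\sum_ae^{f(s,a)/\tau},\qquad\pi_f(a|s)=e^{(f(s,a)-V_f(s))/\tau}.$$

**Assumption 2.1 (Bounded Multiplier).** There is $\lambda^\star\ge0$ with $\|\lambda^\star\|_1\le\Lambda$ and the following property. If $Q^\star$ solves $Q^\star=r+\lambda^{\star\top}\mathbf g+\gamma PV_{Q^\star}$, then $\pi^\star=\pi_{Q^\star}$ is feasible and $\lambda^{\star\top}(U^{\pi^\star}-\mathbf b)=0$.

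The problem is concave in the occupancy measure, so a Slater margin $\xi$ gives Assumption 2.1 with $\Lambda=H(1+\tau\log|\mathcal A|)/\xi$. Put $d^\star=d^{\pi^\star}$ and
$$B=H(1+\Lambda+\tau\log|\mathcal A|).$$
Then $Q^\star$, $V_{Q^\star}$ and $\mathrm{Err}_\tau$ lie in $[0,B]$, and $\tau\le2B$. By the soft sub-optimality identity (Lemma D.1), $\pi^\star$ is optimal and the *Lagrangian gap* satisfies
$$\Gamma(\pi):=V_\tau^\star-V_\tau^\pi-\lambda^{\star\top}(U^\pi-\mathbf b)=\tau H\,d^\pi\big(\mathrm{KL}(\pi\|\pi^\star)\big).\tag{2}$$

**Data.** The learner receives $T$ independent tuples $(s,a,\hat r,\hat{\mathbf g},s',s_0)$. The pair $(s,a)$ follows an unknown distribution $\mu$. The observations $\hat r\in[0,1]$ and $\hat{\mathbf g}\in[0,1]^n$ have conditional means $r(s,a)$ and $\mathbf g(s,a)$. Finally, $s'\sim P(\cdot|s,a)$, and $s_0\sim\rho$ is independent of the rest.

For example, suppose that the initial distribution is exploratory, with $\rho\ge\rho_{\min}>0$. Resetting and taking one uniformly random action gives such data, with $d^\star\le(|\mathcal A|/\rho_{\min})\mu$.

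**Hypothesis Class.** A hypothesis $h=(w,f,\lambda,\mathbf q)$ consists of:

- a density ratio $w:\mathcal S\times\mathcal A\to[0,C]$;
- a Lagrangian critic $f:\mathcal S\times\mathcal A\to[0,B]$;
- a multiplier $\lambda\ge0$ with $\|\lambda\|_1\le\Lambda$;
- utility critics $\mathbf q:\mathcal S\times\mathcal A\to[0,H]^n$.

The learner holds a finite class $\mathcal H$ of hypotheses.

**Assumption 2.2 (Realizability).** Some $h^\star=(w^\star,Q^\star,\lambda^\star,\mathbf q^\star)\in\mathcal H$ satisfies $w^\star\mu=d^\star$.

This places no condition on $\mathbf q^\star$, so a learner without utility critics may set them to zero. Let $Q_{\mathbf g}$ solve $Q_{\mathbf g}=\mathbf g+\gamma P\pi^\star Q_{\mathbf g}$.

**Assumption 2.3 (Utility Critics).** In Assumption 2.2, $\mathbf q^\star=Q_{\mathbf g}$.

Write $\|\phi\|_\star^2=d^\star(\phi^2)$. For $n\ge1$, the *dual curvature* is
$$\kappa=\min_{\|v\|_1=1}\frac H\tau\,\big\|v^\top(Q_{\mathbf g}-\pi^\star Q_{\mathbf g})\big\|_\star^2 .$$
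The quadratic form here is the Hessian of the dual function at $\lambda^\star$.

## 3 PROPERTIES OF THE OPTIMALITY CONDITIONS

This section relates the error of a candidate solution to its residuals in the optimality conditions. The proofs are in Appendix A.

Fix $w\ge0$, $f$ and $\lambda$, and put $\pi=\pi_f$. The occupancy measure that this candidate claims is $\nu=w\mu$. One step of the true dynamics turns it into
$$\nu^+(s,a)=m(s)\pi(a|s),\qquad m=(1-\gamma)\rho+\gamma P^\top\nu .$$
The *flow residual* is $\nu-\nu^+$, and the *Bellman residual* is $e=r+\lambda^\top\mathbf g+\gamma PV_f-f$. Both vanish at the optimum. We also define
$$\tilde f=f-Q^\star,\quad\tilde\lambda=\lambda-\lambda^\star,\quad K=d^\star\big(\mathrm{KL}(\pi^\star\|\pi)\big),\quad K'=\nu^+\big(\mathrm{KL}(\pi\|\pi^\star)\big).$$

### 3.1 A Primal-Dual Identity

**Proposition 3.1.** It holds that
$$\tau(K+K')=(d^\star-\nu)(e)-(\nu-\nu^+)(\tilde f)+\tilde\lambda^\top(\nu-d^\star)(\mathbf g).\tag{3}$$

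Each residual in (3) is integrated against a difference between the candidate and the optimum. Under realizability, that difference is a difference of two hypotheses, so the integral can be estimated from data. Its variance is small when the difference is small. The next result helps to control the difference of the occupancy measures.

**Proposition 3.2.** It holds that $\sqrt{\Delta(\nu^+,d^\star)}\le\sqrt{\gamma\Delta(\nu,d^\star)}+\sqrt{2K}$ and $\Delta(d^\pi,d^\star)\le8H^2K$.

### 3.2 Optimality Gap And Constraint Violation

The following is the square-root conversion of Ying et al. (2022), in a form that does not depend on the state space.

**Proposition 3.3.** It holds that $\mathrm{Err}_\tau(\pi)\lesssim H^2B\sqrt K$.

With utility critics, the first-order part of this error becomes observable.

**Proposition 3.4.** Let $A_i=\pi Q_{g_i}-\pi^\star Q_{g_i}$. Then
$$(d^\pi-\nu)(g_i)=(d^\pi-\nu^+)(A_i)-(\nu-\nu^+)(Q_{g_i}).\tag{4}$$

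The first term on the right is a product of two errors, and the second is a flow residual.

## 4 A PRIMAL-DUAL TESTING ALGORITHM

### 4.1 Preliminary Tools

For a hypothesis $h=(w,f,\lambda,\mathbf q)$ and test functions $u,\phi$, define two statistics of one sample:
$$\begin{aligned}\mathsf B_h[u]&=u(s,a)\big(\hat r+\lambda^\top\hat{\mathbf g}+\gamma V_f(s')-f(s,a)\big),\\ \mathsf F_h[\phi]&=w(s,a)\big(\phi(s,a)-\gamma(\pi_f\phi)(s')\big)-(1-\gamma)(\pi_f\phi)(s_0).\end{aligned}$$
Their means are $\mu(ue)$ and $(\nu-\nu^+)(\phi)$.

Fix a failure probability $\delta\in(0,1)$, and put
$$L=\log\frac{8(n+2)|\mathcal H|^2}{\delta},\qquad\iota=\frac{CL}T .$$
Let $\widehat{\mathbb E}$ denote the sample average. For a statistic with a known bound $|Z|\le M_Z$, we use the empirical Bernstein radius
$$\mathrm{rad}(Z)=2\sqrt{L\,\widehat{\mathbb E}[Z^2]/T}+6M_ZL/T .$$

### 4.2 Testing the Optimality Conditions

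A second hypothesis $h'=(w',f',\lambda',\mathbf q')$ supplies the following tests of $h$, where $\chi=(w-w')/(w+w'+1/T)$.

| Test | Statistic $Z$ | $M_Z$ |
|---|---|---|
| T1 | $\mathsf B_h[w-w']$ | $3BC$ |
| T2 | $\mathsf F_h[f-f']$ | $3BC$ |
| T3 | $\mathsf F_h[2\chi-\chi^2]$ | $9C$ |
| T4 | $\mathsf B_h\big[w'\cdot(f-f'-(\lambda-\lambda')^\top\mathbf q')\big]$ | $9B^2C$ |
| T5 | $\mathsf F_h[q_i']$ for $i=1,\dots,n$ | $3HC$ |

**Algorithm 1 (Primal-Dual Testing).**

1. Discard $h$ if $|\widehat{\mathbb E}Z|>\mathrm{rad}(Z)$ for some $h'\in\mathcal H$ and some statistic in T1–T5.
2. Let $Z_i=w(s,a)\hat g_i-\bar b_i$, with $M_{Z_i}=C$. Discard $h$ if $\widehat{\mathbb E}Z_i<-\mathrm{rad}(Z_i)$ for some $i$.
3. Discard $h$ if $\lambda_i>0$ and $\widehat{\mathbb E}Z_i>\mathrm{rad}(Z_i)$ for some $i$.
4. Return $\hat\pi=\pi_f$ for any remaining hypothesis, or the uniform policy if none remains.

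Steps 2 and 3 test feasibility and complementary slackness. Tests T1 and T2 control the residuals in (3). Tests T3 and T4 control the *variances* of T1 and T2, and they are responsible for the fast rate. Test T5 controls the residual in (4).

## 5 CONVERGENCE ANALYSIS

**Theorem 5.1.** Let $\tau>0$, and suppose that Assumptions 2.1 and 2.2 hold. Put
$$x=\frac{H^2B^2\,C\,L}{\tau^2\,T}.$$
With probability at least $1-\delta$, the output of Algorithm 1 satisfies the following bounds.

(a) In all cases, $\mathrm{Err}_\tau(\hat\pi)\lesssim H^3B\,x^{1/4}$.

(b) Under Assumption 2.3, $\mathrm{Err}_\tau(\hat\pi)\lesssim H^3B\,x^{1/2}$.

(c) If $n=0$, then $\mathrm{Err}_\tau(\hat\pi)\lesssim H^3B\,x$.

(d) Under Assumption 2.3 with $\kappa>0$,
$$\Gamma(\hat\pi)\lesssim H^3B\Big(1+\frac{H^2}\kappa\Big)x,\qquad\mathrm{Err}_\tau(\hat\pi)\lesssim H^3B\Big(1+\frac{H^2}\kappa\Big)x+HB\sqrt\iota .$$

The algorithm needs to know neither $\kappa$, nor the behavior policy, nor which case applies. The proof, in Appendix B, applies the tests with $h'=h^\star$. Ignoring powers of $H$ and $B$, and writing $\mathcal K=K+K'+\iota$, it has four steps.

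1. Test T3 and Proposition 3.2 give $\Delta(\nu,d^\star)\lesssim\mathcal K$.
2. Identity (3) then gives $\tau\mathcal K\lesssim\sqrt{\iota\mathcal K}+\sqrt\iota\,(\|\tilde f\|_\star+\|\tilde\lambda\|_1)$. In particular, $\mathcal K\lesssim x+\sqrt x$.
3. In cases (c) and (d), test T4 bounds both norms by a multiple of $\sqrt{\mathcal K}$. Thus $\mathcal K$ is of order $x$.
4. The Lagrangian gap is of order $\mathcal K$. Proposition 3.3 or 3.4 then bounds the error.

**Remark 5.2 (Infinite Classes).** Every statistic is Lipschitz in $(h,h')$, using the supremum norm for functions and the $\ell_1$ norm for multipliers. The Lipschitz constant is polynomial in $T$, $B$, $C$ and $1/\tau$. Hence $|\mathcal H|$ may be replaced by a covering number at an inverse-polynomial scale. The constant $6$ in the radius leaves room for the discretization error.

## 6 LOWER BOUNDS

An *instance* consists of a CMDP, a data distribution $\mu$ and a class $\mathcal H$. For $\tau=0$, we use only $n=0$, and realizability means that $\mathcal H$ contains $Q^\star$ together with the density ratio of an optimal policy.

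**Theorem 6.1.** There are absolute constants $c,T_0>0$ with the following property. Let $T\ge T_0$ and $2\le C\le T$. In each case below, for every algorithm, there is an instance with $\gamma=1/2$, $|\mathcal A|=2$ and $\Lambda=1$ that satisfies Assumptions 2.1 and 2.2 and the stated bound. In (a)–(c), let $0<\tau\le1/(8\log T)$ and $y=C/(\tau^2T)$.

(a) With $n=1$ and $|\mathcal H|=2$: $\ \mathbb E\,\mathrm{Err}_\tau\ge c\min\{1,y^{1/4}\}$.

(b) With $n=1$, $|\mathcal H|\le4$ and Assumption 2.3: $\ \mathbb E\,\mathrm{Err}_\tau\ge c\min\{1,y^{1/2}/\log T\}$.

(c) With $n=0$ and $|\mathcal H|\le2^{N+1}$, for any integer $N\ge1$: $\ \mathbb E\,\mathrm{Err}_\tau\ge c\min\{1,Ny/\log^2T\}$.

(d) With $\tau=0$, $n=0$ and $|\mathcal H|\le4$: $\ \mathbb E\,\mathrm{Err}_0\ge c$.

(e) With any $\tau>0$, $n=0$ and $|\mathcal H|=1$: $\ \mathbb E\,\mathrm{Err}_0\ge c\min\{1,\tau\}$.

The behavior policy is uniform in all cases, and the Slater margin is at least $1/5$ in (a) and (b).

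Parts (a)–(c) match Theorem 5.1, and part (c) also matches its dependence on $\log|\mathcal H|$. The algorithm may return any policy, whether or not it comes from $\mathcal H$. The proof, in Appendix C, rests on three observations.

1. Soft-max almost never takes an action that is worse by $\tau\log T$, so the data need not cover what follows it. Confusing two such actions can therefore cost a constant. The data cannot resolve this difference on a set of states of mass about $y$.
2. With a constraint, the better action depends on $\lambda^\star$. An undetectable shift of $\sqrt{C/T}$ in the utility can change $\lambda^\star$ by a constant. This reverses the preferred action on a mass of about $y^{1/2}$.
3. The same shift can instead move the optimal action probabilities by $y^{1/4}$ on a constant mass. Without utility critics, the effect of this movement on the constraint can be hidden.

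We can now optimize over the regularization weight.

**Corollary 6.2.** Let $\alpha=1/3$ for $n=0$, $\alpha=1/4$ for CMDPs under Assumption 2.3, and $\alpha=1/6$ for general CMDPs.

- Suppose that $\iota\le1$ and that the assumptions hold for $\tau=\iota^\alpha$. With probability at least $1-\delta$, Algorithm 1 achieves $\mathrm{Err}_0\le\mathrm{poly}(H,\Lambda,\log|\mathcal A|)\,\iota^\alpha$.
- Let $T\ge T_0$ and $2\le C\le T$. For every $\tau\ge0$ and every algorithm, some instance of the corresponding type with $|\mathcal H|\le4$ has $\mathbb E\,\mathrm{Err}_0\gtrsim(C/T)^\alpha/\log T$.

## 7 CMDPS WITH LINEAR CLASSES

Algorithm 1 compares all pairs of hypotheses. For linear classes, the rate in Theorem 5.1(a) is also attained by a stochastic version of the dual approach.

Let $f_\theta=\varphi^\top\theta$ and $w_\omega=\psi^\top\omega$, where the features $\varphi(s,a)$ and $\psi(s,a)$ have Euclidean norm at most one. The parameters range over compact convex sets within the ball of radius $R$, on which $w_\omega\ge0$. The multiplier ranges over $\{\lambda\ge0:\|\lambda\|_1\le\Lambda\}$. Define
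$$\widehat{\mathcal L}(\theta,\lambda,\omega)=(1-\gamma)V_{f_\theta}(s_0)-\lambda^\top\bar{\mathbf b}+w_\omega(s,a)\big(\hat r+\lambda^\top\hat{\mathbf g}+\gamma V_{f_\theta}(s')-f_\theta(s,a)\big).$$

**Algorithm 2 (Stochastic Dual Gradient Method).** For each sample, take a simultaneous projected gradient step on $\widehat{\mathcal L}$, descending in $(\theta,\lambda)$ and ascending in $\omega$. Return $\hat\pi=\pi_{f_{\bar\theta}}$, where $\bar\theta$ is the average iterate.

**Theorem 7.1.** Suppose that Assumption 2.1 holds, that $0<\tau\le1$, and that $Q^\star=f_{\theta^\star}$ and $d^\star=w_{\omega^\star}\mu$ for admissible parameters. With the step size given in Appendix B,
$$\mathbb E\,\mathrm{Err}_\tau(\hat\pi)\le\mathrm{poly}(R,\Lambda,n,H,\log|\mathcal A|)\,(\tau^2T)^{-1/4}.$$

The proof combines the saddle-point argument of Zhan et al. (2022) with stochastic approximation (Nemirovski et al., 2009). The instances of Theorem 6.1(a) with $C=2$ are linear with constant dimension and radius. Thus the dependence on $\tau$ and $T$ is optimal.

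## 8 CONCLUSION

When only the optimal solution is known to be representable and covered by the data, entropy regularization makes learning possible. It gives a $1/T$ rate without constraints. With constraints, the worst-case rate is $T^{-1/2}$ or $T^{-1/4}$, depending on the available critics.

Three questions remain. The powers of the horizon in our bounds are not optimized. We do not have an efficient algorithm for parts (b)–(d) of Theorem 5.1. Finally, our lower bounds concern independent transitions, and on-policy interaction may permit better rates.

---

# Supplementary Material

## A Proofs of Results in Section 3

Let $\tilde V=V_f-V_{Q^\star}$ and $\ell=\tau\log(\pi/\pi^\star)=\tilde f-\tilde V$. Let $m^\star=(1-\gamma)\rho+\gamma P^\top d^\star$, which is the state marginal of $d^\star$. Subtracting the equation for $Q^\star$ from the definition of $e$ gives
$$e=\tilde\lambda^\top\mathbf g+\gamma P\tilde V-\tilde f.\tag{5}$$

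**Proof of Proposition 3.1.** Integrate (5) against $d^\star$. Since $\gamma P^\top d^\star=m^\star-(1-\gamma)\rho$ and $d^\star(\ell)=-\tau K$,
$$d^\star(e)=\tilde\lambda^\top d^\star(\mathbf g)-(1-\gamma)\rho(\tilde V)+\tau K.\tag{6}$$
Next integrate (5) against $\nu$. Since $\gamma P^\top\nu=m-(1-\gamma)\rho$ and $\nu^+(\ell)=\tau K'$,
$$\nu(e)=\tilde\lambda^\top\nu(\mathbf g)-(1-\gamma)\rho(\tilde V)-\tau K'-(\nu-\nu^+)(\tilde f).$$
Subtracting the two equations gives (3). ∎

**Proof of Proposition 3.2.** Lemma D.2(i) gives $\Delta(m\pi,m^\star\pi)=\Delta(m,m^\star)\le\gamma\Delta(\nu,d^\star)$. Lemma D.2(iv) gives $\Delta(m^\star\pi,m^\star\pi^\star)\le2K$. The triangle inequality for $\sqrt\Delta$ proves the first claim.

This argument applies to any nonnegative measure $\nu$. Taking $\nu=\nu^+=d^\pi$ and using $1-\sqrt\gamma\ge1/(2H)$ proves the second claim. ∎

**Proof of Proposition 3.3.** Put $k'=\tau\mathrm{KL}(\pi\|\pi^\star)$. Since $\tau\log(1/\pi^\star)=V_{Q^\star}-Q^\star\le B$, we have $0\le k'\le B$. For an action with $\pi>\pi^\star$,
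$$\pi\log\frac\pi{\pi^\star}=(\pi-\pi^\star)\log\frac\pi{\pi^\star}+\pi^\star\log\frac\pi{\pi^\star}\le(\pi-\pi^\star)\Big(\log\frac1{\pi^\star}+1\Big).$$
The other actions contribute nonpositive terms to $k'$. Hence $k'\lesssim B\|\pi-\pi^\star\|_1$, and Pinsker's inequality gives $d^\star(k')\lesssim B\sqrt K$.

By Proposition 3.2 and Lemma D.2(iii), $\|d^\pi-d^\star\|_1\lesssim H\sqrt K$. Therefore $\Gamma(\pi)=Hd^\pi(k')\lesssim H^2B\sqrt K$ and $|U_i^\pi-U_i^{\pi^\star}|\lesssim H^2\sqrt K$. The result follows from the feasibility of $\pi^\star$ and from
$$V_\tau^\star-V_\tau^\pi=\Gamma(\pi)+H\lambda^{\star\top}(d^\pi-d^\star)(\mathbf g),\tag{7}$$
which is (2) combined with complementary slackness. ∎

**Proof of Proposition 3.4.** Integrate $g_i=Q_{g_i}-\gamma P\pi^\star Q_{g_i}$ against $\nu$. Since $(1-\gamma)\rho(\pi^\star Q_{g_i})=d^\star(g_i)$,
$$\nu(g_i)=(\nu-\nu^+)(Q_{g_i})+\nu^+(A_i)+d^\star(g_i).$$
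The same formula with $d^\pi$ in place of $\nu$ reads $d^\pi(g_i)=d^\pi(A_i)+d^\star(g_i)$. Subtracting gives (4). ∎

## B Proofs of Results in Sections 5 and 7

### B.1 Concentration

**Lemma B.1.** With probability at least $1-\delta$, every statistic in Algorithm 1 satisfies
$$|\widehat{\mathbb E}Z-\mathbb EZ|\le\mathrm{rad}(Z)\lesssim\sqrt{L\,\mathbb E[Z^2]/T}+M_ZL/T .$$

*Proof.* The listed bounds $M_Z$ are valid because $C\ge1$, $0\le V_f\le2B$ and $|\chi|\le1$. There are at most $(2n+4)|\mathcal H|^2$ statistics. For each one, apply Bernstein's inequality to $Z$ and to $Z^2$. Except with probability $4e^{-L}$,
$$|\widehat{\mathbb E}Z-\mathbb EZ|\le\sqrt{\frac{2L\,\mathbb EZ^2}T}+\frac{4M_ZL}{3T},\qquad|\widehat{\mathbb E}Z^2-\mathbb EZ^2|\le\frac{\mathbb EZ^2}2+\frac{2M_Z^2L}T .$$
The second inequality gives $\mathbb EZ^2\le2\widehat{\mathbb E}Z^2+4M_Z^2L/T$. Substituting this into the first proves the left bound, even with $5$ in place of $6$. The second inequality also gives the right bound. A union bound completes the proof. ∎

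### B.2 Proof of Theorem 5.1

Work on the event of Lemma B.1. For $h=h^\star$, the statistics T1–T5 have mean zero. Moreover, $\mathbb EZ_i\ge0$, with equality when $\lambda_i^\star>0$. Hence $h^\star$ is not discarded.

Let $h=(w,f,\lambda,\mathbf q)$ be the selected hypothesis. We use the notation of Section 3 and Appendix A, put $\mathcal K=K+K'+\iota$, and apply the tests with $h'=h^\star$. Note that $|\tilde f|\le B$, $|\ell|\le2B$ and $\iota\le\sqrt{\iota\mathcal K}\le\mathcal K$.

We have $\mathbb E\,\mathsf B_h[u]^2\le9B^2\mu(u^2)$. By Jensen's inequality and $w\le C$, we also have $\mathbb E\,\mathsf F_h[\phi]^2\le3C(\nu+\nu^+)(\phi^2)$. Since $h$ passed, its test functions satisfy
$$|\mu(ue)|\lesssim B\sqrt{\iota\,\mu(u^2)/C}+\iota M_Z/C,\tag{8}$$
$$|(\nu-\nu^+)(\phi)|\lesssim\sqrt{\iota\,(\nu+\nu^+)(\phi^2)}+\iota M_Z/C.\tag{9}$$

**Step 1: the occupancy measures are close.** Let $D=\Delta(\nu,d^\star)$ and $D^+=\Delta(\nu^+,d^\star)$. By Proposition 3.2,
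$$D^+\le\gamma D+2\sqrt{2DK}+2K\lesssim D+K.\tag{10}$$
The function $\chi=(w-w^\star)/(w+w^\star+1/T)$ satisfies, pointwise,
$$2(w-w^\star)\chi-(w+w^\star)\chi^2\ge\frac{(w-w^\star)^2}{w+w^\star+1/T}\ge\frac{(w-w^\star)^2}{w+w^\star}-\frac1T .$$
Integrate against $\mu$, and apply the variational formula of Lemma D.2(i) to $(\nu^+,d^\star)$:
$$D-\frac1T\le\nu(2\chi-\chi^2)-d^\star(2\chi+\chi^2)\le D^++(\nu-\nu^+)(2\chi-\chi^2).\tag{11}$$

We have $(\nu+d^\star)(\chi^2)\le D$, and so $\nu^+(\chi^2)\le3D+D^+$ by Lemma D.2(iii). Also $|2\chi-\chi^2|\le3|\chi|$. Thus test T3 and (9) bound the last term of (11) by a constant times $\sqrt{\iota(D+K)}+\iota$. Combining this with (10) and $1/T\le\iota$ gives
$$(1-\gamma)D\lesssim\sqrt{D\mathcal K}+\mathcal K .$$
Hence $D\lesssim H^2\mathcal K$. By (10), Proposition 3.2 and the triangle inequality,
$$\Delta(p,p')\lesssim H^2\mathcal K\quad\text{for all }p,p'\in\{\nu,\nu^+,d^\pi,d^\star\}.\tag{12}$$
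In particular, Lemma D.2(iii) gives $(\nu+\nu^+)(1)\lesssim1+H^2\mathcal K$.

**Step 2: an inequality for $\mathcal K$.** Since $\mu((w-w^\star)^2)\le2CD$, test T1 and (8) give
$$|(d^\star-\nu)(e)|\lesssim HB\sqrt{\iota\mathcal K}.\tag{13}$$
By (12) and Lemma D.2(iii), $(\nu+\nu^+)(\tilde f^2)\lesssim\|\tilde f\|_\star^2+H^2B^2\mathcal K$. Test T2 and (9) therefore give
$$|(\nu-\nu^+)(\tilde f)|\lesssim\sqrt\iota\,\|\tilde f\|_\star+HB\sqrt{\iota\mathcal K}.\tag{14}$$

Next, $\mathbb EZ_i^2\le2C\nu(1)+2$. Steps 2 and 3 of the algorithm imply that, for some $\zeta\lesssim\sqrt\iota+H\sqrt{\iota\mathcal K}$,
$$\nu(g_i)\ge\bar b_i-\zeta\ \text{ for all }i,\qquad\nu(g_i)\le\bar b_i+\zeta\ \text{ if }\lambda_i>0.\tag{15}$$
If $\tilde\lambda_i>0$, then $\lambda_i>0$, and so $(\nu-d^\star)(g_i)\le\zeta$. If $\tilde\lambda_i<0$, then $\lambda_i^\star>0$ and $d^\star(g_i)=\bar b_i$, and so $(\nu-d^\star)(g_i)\ge-\zeta$. The last term of (3) is thus at most $\zeta\|\tilde\lambda\|_1$.

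Insert these bounds into (3). Using $\|\tilde\lambda\|_1\le2B$ and $\tau\le2B$, we obtain
$$\tau\mathcal K\lesssim HB\sqrt{\iota\mathcal K}+\sqrt\iota\,\big(\|\tilde f\|_\star+\|\tilde\lambda\|_1\big).\tag{16}$$
Both norms are at most $2B$, and $x=H^2B^2\iota/\tau^2$. Hence
$$\mathcal K\lesssim x+\sqrt x.\tag{17}$$

We record another consequence of (3). Its left side is nonnegative, and $\lambda^\top(\nu-d^\star)(\mathbf g)\le\Lambda\zeta$ by (15). Together with (13) and (14), this gives
$$\lambda^{\star\top}(\nu-d^\star)(\mathbf g)\lesssim HB\mathcal K+B\sqrt\iota.\tag{18}$$

**Step 3: the fast rate.** Suppose that $n=0$ or that Assumption 2.3 holds. Put
$$v=\tilde f-\tilde\lambda^\top Q_{\mathbf g},\qquad k=\tau\mathrm{KL}(\pi^\star\|\pi)=-\pi^\star\ell\in[0,2B].$$
Since $\tilde V=\pi^\star\tilde f+k$, equation (5) becomes
$$v=\gamma P\pi^\star v+\gamma Pk-e.\tag{19}$$

We use the contraction argument for on-policy temporal differences (Tsitsiklis and Van Roy, 1997). For any function $\phi$ of the state, Jensen's inequality and $\gamma P^\top d^\star\le m^\star$ give $\|\gamma P\phi\|_\star\le\sqrt\gamma\,\|\phi\|_\star$. Also $\|\pi^\star v\|_\star\le\|v\|_\star$ and $\|k\|_\star^2\le2B\tau K$. Multiplying (19) by $v$ and integrating against $d^\star$ yields
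$$(1-\sqrt\gamma)\|v\|_\star^2\le\|v\|_\star\sqrt{2B\tau K}+|d^\star(ve)| .$$
The test function in T4 is $w^\star v$, so (8) gives $|d^\star(ve)|\lesssim B\sqrt\iota\,\|v\|_\star+B^2\iota$. Consequently,
$$\|v\|_\star\lesssim E:=H\sqrt{\tau B\mathcal K}+HB\sqrt\iota,\qquad\text{and}\qquad E\lesssim HB\sqrt{\mathcal K}.\tag{20}$$
If $n=0$, then $v=\tilde f$, and (16) gives
$$\mathcal K\lesssim x.\tag{21}$$

Now let $n\ge1$ and $\kappa>0$. With $t=\ell/\tau$, we have $K=d^\star(e^t-1-t)$. The inequality $e^t-1-t\ge t^2/(2+2|t|)$ and the bound $|t|\le2B/\tau$ give $\|\ell\|_\star^2\le8B\tau K$.

The map $\phi\mapsto\phi-\pi^\star\phi$ is an orthogonal projection for $\|\cdot\|_\star$, and it annihilates functions of the state. Apply it to $\tilde\lambda^\top Q_{\mathbf g}=\ell+\tilde V-v$. By the definition of $\kappa$,
$$\sqrt{\kappa\tau/H}\,\|\tilde\lambda\|_1\le\|\ell\|_\star+\|v\|_\star\lesssim E .$$
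Also $\|\tilde f\|_\star\le\|v\|_\star+H\|\tilde\lambda\|_1$. Put $J=H/\sqrt{\kappa\tau/H}$, which is at least $1$ because $Q_{\mathbf g}\in[0,H]^n$. Then (16) gives
$$\tau\mathcal K\lesssim HB\sqrt{\iota\mathcal K}+JH\sqrt{\iota\tau B\mathcal K}+JHB\iota .$$
Solving for $\mathcal K$ and using $B\ge H$,
$$\mathcal K\lesssim x+\frac{J^2H^2B\iota}\tau\le\Big(1+\frac{H^2}\kappa\Big)x.\tag{22}$$

**Step 4: from $\mathcal K$ to the error.** Recall that $k'=\tau\mathrm{KL}(\pi\|\pi^\star)\in[0,B]$. By (2), (12) and Lemma D.2(iii),
$$\Gamma(\pi)=Hd^\pi(k')\le H\big(3\tau K'+B\Delta(d^\pi,\nu^+)\big)\lesssim H^3B\mathcal K.\tag{23}$$
When $n=0$ we have $\mathrm{Err}_\tau=\Gamma$, so (21) proves (c).

Parts (a) and (b) are trivial if $x\ge1$, because $\mathrm{Err}_\tau\le B$. For $x\le1$, part (a) follows from (17) and Proposition 3.3.

Finally, suppose that Assumption 2.3 holds. We have $A_i^2\le H^2$, and Pinsker's inequality gives $\nu^+(A_i^2)\le H^2K'$. By (12) and Lemma D.2(iii), $(d^\pi+\nu^+)(A_i^2)\lesssim H^4\mathcal K$, and then
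$$|(d^\pi-\nu^+)(A_i)|\lesssim H^3\mathcal K .$$
Test T5 and (9) give $|(\nu-\nu^+)(Q_{g_i})|\lesssim H\sqrt\iota+H^2\mathcal K$. By (4),
$$|(d^\pi-\nu)(g_i)|\lesssim H^3\mathcal K+H\sqrt\iota.\tag{24}$$

Inequalities (15) and (24) bound the violation. Equation (7), together with (18), (23) and (24), bounds the optimality gap. Since $H(1+\Lambda)\le B$, the result is
$$\mathrm{Err}_\tau(\pi)\lesssim H^3B\mathcal K+HB\sqrt\iota .$$
Part (b) follows from (17) and $HB\sqrt\iota=\tau\sqrt x\le2B\sqrt x$. Part (d) follows from (22) and (23). ∎

### B.3 Proof of Theorem 7.1

The function $\mathcal L=\mathbb E\widehat{\mathcal L}$ is linear in $\omega$. It is convex in $(\theta,\lambda)$ because $w_\omega\ge0$.

The Bellman residual vanishes at $(\theta^\star,\lambda^\star)$, so $\mathcal L(\theta^\star,\lambda^\star,\omega)$ does not depend on $\omega$. By (6) and complementary slackness,
$$\mathcal L(\theta,\lambda,\omega^\star)-\mathcal L(\theta^\star,\lambda^\star,\omega)=\tau K+\lambda^\top\big(d^\star(\mathbf g)-\bar{\mathbf b}\big)\ge\tau K,\tag{25}$$
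where $K$ is computed for $\pi_{f_\theta}$.

Let $z_t$ be the joint iterate and $F_t=(\nabla_\theta\widehat{\mathcal L},\nabla_\lambda\widehat{\mathcal L},-\nabla_\omega\widehat{\mathcal L})$ its sampled direction. The three blocks have norms at most $1+2R$, $\sqrt n(1+R)$ and $1+\Lambda+2R+\log|\mathcal A|$. Let $G_0$ be their sum. The domain has diameter at most $D_0=4R+2\Lambda$.

Use the step size $\eta_0=D_0/(G_0\sqrt T)$. Since projection is nonexpansive,
$$\|z_{t+1}-z^\star\|^2\le\|z_t-z^\star\|^2-2\eta_0\langle F_t,z_t-z^\star\rangle+\eta_0^2G_0^2 .$$
Summing gives $\sum_t\langle F_t,z_t-z^\star\rangle\le D_0G_0\sqrt T$. Take expectations, and use convexity-concavity and Jensen's inequality. The left side of (25), evaluated at the average iterate, then has mean at most $D_0G_0/\sqrt T$.

Thus $\mathbb EK\le D_0G_0/(\tau\sqrt T)$. Proposition 3.3, whose proof does not use the range of $f$, completes the argument. ∎

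## C Proofs of Results in Section 6

Throughout, $c_0$ is a sufficiently small absolute constant, and $T_0$ is sufficiently large in terms of $c_0$.

### C.1 The Common Construction

Let $\gamma=1/2$ and $\mathcal A=\{-1,+1\}$. The states are:

- *roots* $s_1,\dots,s_N$;
- a *background state* $s_{\rm b}$;
- a *cloud* $\mathcal X$ of $200T^2$ states, half labeled $+1$ and half labeled $-1$;
- two *exits* $z_{+1},z_{-1}$;
- an absorbing state $\bot$.

The initial distribution puts mass $p/N$ on each root and $1-p$ on $s_{\rm b}$, where $p\le1/2$. From a root, action $a$ draws a label from a distribution specified below, then moves to a uniformly random cloud state with that label. Unless stated otherwise, a cloud state with label $\vartheta$ moves to $z_\vartheta$ under both actions. All other states move to $\bot$.

At $s_{\rm b}$, action $+1$ has reward $1$ and action $-1$ has reward $0$. All unspecified rewards and utilities are zero.

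For $s\ne\bot$, set $\mu(s,a)=m^\star(s)/C$ for both actions, where $m^\star$ is the state marginal of $d^\star$. Split the remaining mass equally between the two actions at $\bot$. Since $C\ge2$, this mass is at least $m^\star(\bot)$. We may therefore take $w^\star(s,a)=C\pi^\star(a|s)$ for $s\ne\bot$, and $w^\star\le1$ at $\bot$.

In every family below, $Q^\star$ is constant on $\mathcal X\times\mathcal A$, and the true hypothesis does not depend on the labeling. We let $\mathcal H$ consist of the true hypotheses of the family.

The *censored data* are obtained by replacing each cloud state in the data with a single symbol. Their law does not depend on the labeling.

**Lemma C.1.** Choose the labeling uniformly at random. The data are then within total variation $1/100$ of the following: generate the censored data, and fill in a uniformly random sequence of distinct cloud states.

*Proof.* Each sample contains at most one cloud state. Condition on the censored data and on the labels of these occurrences. Their joint law does not depend on the labeling, so the labeling remains uniform.

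Given the labeling, the occurrences are independent and uniform within their label classes. They are distinct except with probability $T^2/(100T^2)$. After averaging over labelings, their law is invariant under permutations of $\mathcal X$. Conditional on distinctness, it is therefore uniform. ∎

The losses used below lie in $[0,1]$ and depend neither on the labeling nor on the policy inside the cloud. At an additive cost of $1/100$, we may thus assume that the algorithm sees only censored data. We also use
$$\mathrm{KL}(\mathrm{Ber}(u)\|\mathrm{Ber}(u'))\le10(u-u')^2\quad\text{for }u'\in[1/8,7/8].\tag{26}$$

### C.2 Proof of Theorem 6.1(c) and (d)

The family is indexed by $j\in\{\pm1\}^N$ and $\sigma\in\{\pm1\}$. Put
$$G=2\tau\log T\le\frac14,\qquad p=\min\Big\{\frac12,\frac{c_0^2NC}{TG^2}\Big\}.$$
At $s_k$, action $a$ has a Bernoulli reward with mean $(1+aj_kG)/2$, and leads to label $aj_k$. At $z_{+1}$, action $+1$ has reward $1$. At $z_{-1}$, action $\sigma$ has reward $1$.

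The two exits have equal optimal values, so $Q^\star$ is constant on the cloud. Moreover,
$$\pi^\star(-j_k|s_k)=\frac1{1+e^{G/\tau}}\le T^{-2}.$$

At $z_{-1}$, any policy satisfies $\tau\mathrm{KL}(\pi\|\pi^\star)\ge\pi(-\sigma|z_{-1})-\tau\log2$. Define $\phi_\sigma(\pi)=[\pi(-\sigma|z_{-1})-1/4]_+$. Keeping only the term of $z_{-1}$ in (2),
$$\Gamma(\pi)\ge\frac p{4N}\sum_{k=1}^N\pi(-j_k|s_k)\,\phi_\sigma(\pi).\tag{27}$$

Fix $k$ and the other coordinates of $j$. Flipping $j_k$ changes the censored law only through the rewards at $s_k$, which has $\mu$-mass $p/(NC)$. By (26), the KL divergence over $T$ samples is at most $10c_0^2$. Flipping $\sigma$ affects only samples that start at $z_{-1}$, and one occurs with probability at most $1/T$. By Pinsker's inequality, the four laws indexed by $(j_k,\sigma)$ are within total variation $1/20$ of one another.

Since $\phi_{+1}+\phi_{-1}\ge1/2$, the average of $\pi(-j_k|s_k)\phi_\sigma(\pi)$ over the four indices is at least $1/8$ for every $\pi$. Its expectation for the algorithm's output, averaged over the family, is thus at least $1/8-1/20-1/100\ge1/16$. By (27), some instance has $\mathbb E\Gamma\ge p/64$. This proves (c).

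For (d), take $\tau=G=0$, $N=1$ and $p=1/2$. Let $\pi^\star$ choose $j_1$ at the root, the rewarded action at $s_{\rm b}$ and at each exit, and a uniform action elsewhere. This policy is optimal and never reaches $z_{-1}$, so the four censored laws coincide. The optimality gap is at least the right side of (27), and the same averaging applies. ∎

### C.3 Hiding the Multiplier

For (a) and (b), take $N=n=1$ and $j,\sigma\in\{\pm1\}$. We arrange that $\lambda^\star=(1-j)/2\in\{0,1\}$.

At the root, action $a$ has deterministic reward $(1+aG)/2$ and deterministic utility $1/2-aG$. The Lagrangian reward favors action $j$ by exactly $G$. In both families $Q^\star$ will be constant on the cloud, so the mean action of $\pi^\star$ at the root is $j\eta$, where $\eta=\tanh(G/(2\tau))$.

At $s_{\rm b}$, the utility is Bernoulli with mean $\beta_j$ under action $+1$ and $\beta_j+1/2$ under action $-1$. The Lagrangian reward favors $+1$ by at least $1/2$. Hence $t_j=\pi^\star(-1|s_{\rm b})$ does not depend on $\beta_j$, and $t_j\le e^{-1/(2\tau)}\le1/T$.

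Let $\bar g$ be the mean utility collected in the cloud under $\pi^\star$. It will be $0$ in (b) and $1/2$ in (a). Set
$$\beta_j=\frac14-\frac{t_j}2+\frac{jpG\eta}{1-p},\qquad b=\frac{1-p}4+\frac{p(1+\bar g)}2 .$$
Then
$$U^{\pi^\star}=(1-p)\Big(\beta_j+\frac{t_j}2\Big)+p\Big(\frac12-jG\eta+\frac{\bar g}2\Big)=b,$$
so Assumption 2.1 holds. Switching to action $-1$ at $s_{\rm b}$ raises the utility by $(1-p)(1-t_j)/2\ge1/5$, which gives the Slater margin. Also, $\lambda^\star\le1$ and (2) give $\Gamma\le2\,\mathrm{Err}_\tau$.

Both parameter choices below satisfy
$$pG\eta\le c_0\sqrt{C/T}.\tag{28}$$
Then $|\beta_j-1/4|\le1/T+2c_0\sqrt{C/T}\le1/8$. The state $s_{\rm b}$ has $\mu$-mass at most $1/C$. By (26), changing $\beta_{+1}$ to $\beta_{-1}$ costs a KL divergence of order at most $c_0^2+1/T$ over the $T$ samples.

**Proof of Theorem 6.1(b).** Use the labels and exits of Section C.2, with
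$$G=2\tau\log T,\qquad p=\min\Big\{\frac12,\frac{c_0}G\sqrt{\frac CT}\Big\}.$$
Then (28) holds. Utilities vanish from the cloud onward, so $Q_{\mathbf g}$ does not depend on the labeling. We include it in the hypothesis, and Assumption 2.3 holds.

The censored law depends on $j$ only through $\beta_j$, and on $\sigma$ only through samples at $z_{-1}$. The four laws are again within $1/20$ of one another, and (27) still holds. Hence some instance has $\mathbb E\,\mathrm{Err}_\tau\ge p/128$. ∎

**Proof of Theorem 6.1(a).** Take
$$p=\frac12,\qquad\eta=c_0\min\{1,y^{1/4}\},\qquad G=2\tau\,\mathrm{artanh}\,\eta\le4\tau\eta\le\frac1{32}.$$
Then $pG\eta\le2\tau\eta^2$, so (28) holds.

At the root, action $a$ draws a label with mean $\sigma(a-j\eta)/2$. Cloud states now move directly to $\bot$. At a cloud state with label $\vartheta$, both actions yield $\hat r=(1+X)/2$ and $\hat g=(1+Y)/2$, where $(X,Y)\in\{\pm1\}^2$ has probability
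$$\frac14\Big(1+\frac\vartheta2\,(Y-\lambda^\star X)\Big).$$
The mean utility is $1/2+\vartheta/4$, and the mean reward is $1/2-\lambda^\star\vartheta/4$. The Lagrangian reward is therefore constant on the cloud. With $\mathbf q=0$, the true hypothesis depends only on $j$.

Under $\pi^\star$ the label has mean zero. Thus $\bar g=1/2$, and $(X,Y)$ is uniform in the censored data. The censored law depends on $(j,\sigma)$ only through $\beta_j$, and the four laws are within $1/20$ of one another.

Consider a policy $\pi$ with mean action $\bar a$ at the root and $\pi(-1|s_{\rm b})=t$. Direct calculation gives
$$U^\pi-b=\frac{t-t_j}4+(\bar a-j\eta)\Big(\frac\sigma{32}-\frac G2\Big).$$
If $j\bar a\le0$ and $\sigma=j$, this implies
$$\mathrm{Err}_\tau(\pi)\ge b-U^\pi\ge\frac\eta{64}-\frac t4.\tag{29}$$

It remains to show that a large $t$ is costly. At $s_{\rm b}$, the variational formula for the KL divergence, applied to the function $\mathbf 1\{a=-1\}/(4\tau)$, gives
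$$\tau\mathrm{KL}(\pi\|\pi^\star)\ge\frac t4-\tau t_je^{1/(4\tau)}\ge\frac t4-\frac1T .$$
By (2), $2\,\mathrm{Err}_\tau\ge\Gamma\ge\frac12(t/4-1/T)$. Together with (29), this gives $5\,\mathrm{Err}_\tau(\pi)\ge\eta/64-1/T$. The right side is at least $\eta/128$, because $\eta\ge c_0T^{-1/4}$.

For every $\pi$, at least one of the four indices satisfies $j\bar a\le0$ and $\sigma=j$. For the algorithm's output, this event has average probability at least $1/4-1/20-1/100$. Hence some instance has $\mathbb E\,\mathrm{Err}_\tau\gtrsim\eta$. ∎

### C.4 Proof of Theorem 6.1(e)

Take $N=1$, $p=1/2$ and $\sigma\in\{\pm1\}$. At the root, action $a$ has reward zero and leads to label $\sigma a$. Both actions at $z_{+1}$ have reward $1/2$. At $z_{-1}$, one action has reward $0$ and the other has reward
$$u=\tau\log\big(2e^{1/(2\tau)}-1\big)\le1 .$$

The exits have equal soft values, so $\pi^\star$ is uniform at the root. Neither the true hypothesis nor the censored law depends on $\sigma$.

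Without regularization, $z_{-1}$ is the better exit by
$$u-\tfrac12=\tau\log\big(2-e^{-1/(2\tau)}\big)\gtrsim\min\{1,\tau\}.$$
Thus $\mathrm{Err}_0(\pi)\ge\frac18(u-\frac12)\,\pi(\sigma|s_1)$. Averaging over $\sigma$ and applying Lemma C.1 proves the claim. ∎

### C.5 Proof of Corollary 6.2

Let $\beta=1,\ 1/2,\ 1/4$ in the three settings, so that $\alpha=\beta/(1+2\beta)$. For $\tau=\iota^\alpha$ we have $(\iota/\tau^2)^\beta=\iota^\alpha$. The upper bound follows from Theorem 5.1 and (1).

For the lower bound, an unconstrained instance can be included in either constrained setting by adding $g\equiv1$, $b=0$, $\lambda^\star=0$ and $q\equiv H$. Parts (d) and (e) of Theorem 6.1 then cover $\tau=0$ and $\tau>1/(8\log T)$.

For the remaining $\tau$, let $\mathcal R$ be the algorithm's worst-case value of $\mathbb E\,\mathrm{Err}_0$. Part (e) gives $\mathcal R\ge c\tau$. Parts (a)–(c) and (1) give
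$$\mathcal R\ge c\min\{1,(y/\log^2T)^\beta\}-2\tau .$$
Together these imply $\mathcal R\gtrsim\tau+\min\{1,(y/\log^2T)^\beta\}$.

Put $\tau_0=(C/(T\log^2T))^\alpha$. If $\tau\ge\tau_0$, the first term is at least $\tau_0$, and otherwise the second is. Finally, $\tau_0\ge(C/T)^\alpha/\log T$. ∎

## D Supporting Lemmas

**Lemma D.1 (Soft sub-optimality; Mei et al., 2020).** Under Assumption 2.1, $\pi^\star$ is optimal and (2) holds.

*Proof.* Since $Q^\star=V_{Q^\star}+\tau\log\pi^\star$,
$$r+\lambda^{\star\top}\mathbf g-\tau\log\pi=V_{Q^\star}-\gamma PV_{Q^\star}-\tau\log(\pi/\pi^\star).$$
Integrating against $Hd^\pi$ gives
$$V_\tau^\pi+\lambda^{\star\top}U^\pi=\rho(V_{Q^\star})-\tau Hd^\pi(\mathrm{KL}(\pi\|\pi^\star)).$$
Subtract this from the same equation for $\pi^\star$ and use complementary slackness. This gives (2) with $V_\tau^{\pi^\star}$ in place of $V_\tau^\star$. In particular, no feasible policy has a larger value than $\pi^\star$. ∎

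**Lemma D.2 (Triangular discrimination).** Let $p,p'$ be nonnegative measures on a finite set.

(i) $\Delta(p,p')=\max_\chi\{p(2\chi-\chi^2)-p'(2\chi+\chi^2)\}$. Consequently, $\Delta$ is positively homogeneous and subadditive in $(p,p')$, and it does not increase under a Markov kernel.

(ii) $\sqrt\Delta$ satisfies the triangle inequality.

(iii) $|(p-p')(\phi)|\le\sqrt{\Delta(p,p')\,(p+p')(\phi^2)}$. If $0\le\phi\le M$, then $p(\phi)\le3p'(\phi)+M\Delta(p,p')$.

(iv) For probability measures, $\Delta(p,p')\le2\,\mathrm{KL}(p\|p')$.

*Proof.* For (i), maximize the quadratic at each point. A maximum of linear functions is homogeneous and subadditive. Decomposing the image under a kernel according to the starting point then gives the last assertion.

Part (ii) follows from the identity
$$\frac{(u-u')^2}{u+u'}=2\int_0^\infty\big(ue^{-tu}-u'e^{-tu'}\big)^2dt,$$
which represents $\sqrt\Delta$ as a distance in a Hilbert space.

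The first claim of (iii) is the Cauchy–Schwarz inequality. For $0\le\phi\le M$, it gives $(p-p')(\phi)\le\frac12M\Delta(p,p')+\frac12(p+p')(\phi)$, which rearranges to the second claim.

For (iv), $\Delta(p,p')\le2\sum_z(\sqrt{p(z)}-\sqrt{p'(z)})^2\le2\,\mathrm{KL}(p\|p')$. ∎
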